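# Short Proofs of Optimality Conditions for Regular Partially Calm Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the necessary optimality conditions of Mordukhovich, Nam and Phan for optimistic bilevel programs with inequality constraints. The assumptions are partial calmness, regularity of the constraints on both levels, μ-inner semicontinuity of the lower-level solution map, and lower semicontinuity of the marginal function μ at the reference point. For strictly differentiable data the conditions follow from one application of Gordan's theorem, in any normed spaces and without generalized differentiation. For Lipschitzian data in reflexive spaces they follow from one exact penalty inequality. The printed statements omit lower semicontinuity, and the Lipschitzian one also omits lower-level regularity, although the original proofs use both. Two examples show that the statements are false without these hypotheses.

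**Keywords:** Bilevel programming, marginal functions, partial calmness, optimality conditions, theorems of the alternative

**Mathematics Subject Classification:** 49J52, 90C30, 90C46

## 1 Introduction

The goal of this paper is to simplify the proofs of the main results of Mordukhovich, Nam and Phan [11, Theorems 6.1 and 6.4]. These are necessary optimality conditions for smooth and for Lipschitzian bilevel programs, with no convex hull taken over lower-level solutions.

Let $X$ and $Y$ be real normed spaces, let $F,\varphi,g_1,\dots,g_p\colon X\times Y\to\mathbb R$, and let $h_1,\dots,h_m\colon X\to\mathbb R$. The *lower-level problem* is to minimize $\varphi(x,\cdot)$ over
$$G(x):=\{y\in Y\mid g_i(x,y)\le0,\ i=1,\dots,p\}.$$
Its *marginal function* and *solution map* are
$$\mu(x):=\inf_{y\in G(x)}\varphi(x,y),\qquad S(x):=\{y\in G(x)\mid\varphi(x,y)=\mu(x)\}.$$
With $\Omega:=\{x\mid h_j(x)\le0,\ j=1,\dots,m\}$, the *optimistic bilevel program* under study is
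$$\text{minimize } F(x,y)\quad\text{subject to}\quad x\in\Omega,\quad y\in G(x),\quad \varphi(x,y)\le\mu(x).\tag{1.1}$$
We assume $p,m\ge1$, adding the constant constraint function $-1$ if necessary.

The formulation (1.1) goes back to Outrata [12]. Ye and Zhu [16] introduced partial calmness in order to penalize its last constraint. Dempe, Dutta and Mordukhovich [3] derived optimality conditions under inner semicontinuity of $S$, and [11] removed a convexification from those conditions and passed to reflexive spaces. The resulting smooth system had appeared under convexity assumptions in [14]; see also [9, Theorem 6.21].

The proofs in [11] combine the arguments of [3] with an upper estimate of the convexified subdifferential of $\mu$. That estimate rests on a new normal compactness property and on new calculus rules for convexified normal cones. The finite-dimensional exposition [10] does not need normal compactness. It still uses estimates of the limiting and singular subdifferentials of $\mu$, the coderivative criterion for the Lipschitz-like property, and the singular subdifferential criterion for Lipschitz continuity.

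None of these tools is needed here. In the smooth case we never differentiate $\mu$ or prove that it is Lipschitzian. We write down one system of strict linear inequalities, check that it has no solution, and read off the multipliers of both levels at once. In the Lipschitzian case we bound $\mu$ above by a Lipschitzian penalty function that agrees with it on the graph of $S$. This gives both the Lipschitz continuity of $\mu$ and the required estimate.

The individual devices have precedents.

- Shifting a perturbed solution back into the unperturbed feasible set is the classical way to bound $\mu$ from below; see Gauvin and Tolle [6] and Gauvin and Dubeau [5]. Linearizations of (1.1) were studied by Ye [15].
- The use of Ekeland's principle in Lemma 4.1 follows Ioffe's method for error bounds [7].
- For exact penalization in the study of marginal functions, see Thibault [13]. The closest precedent for Proposition 4.2 is due to Bouza, Quintana and Tammer [1, Lemma 3.6 and Theorem 3.8]. They compare difference quotients in the same way, while assuming that $\mu$ is Lipschitzian and $G$ is Lipschitz-like.

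Our contribution is the reduction of the bilevel theorems to these few steps, together with the following two corrections.

*The statements in [11] are false if read literally, so we prove them with the hypotheses that their proofs use.* First, those proofs treat $\mu$ as Lipschitzian, but the listed assumptions do not even make it lower semicontinuous (l.s.c.). We assume that $\mu$ is l.s.c. at the reference point only. Second, [11, Theorem 6.4] lists a qualification condition, numbered (5.25) there, and its proof begins by deducing lower-level regularity from it. That deduction fails when the condition is imposed jointly in $(x,y)$. We assume lower-level regularity itself and do not need the other condition. The conclusions are exactly those of [11].

Section 2 lists the standard facts that we use, and Section 3 states the assumptions. Section 4 treats the marginal function for Lipschitzian data. Section 5 contains the two theorems and the counterexamples. The smooth result, Theorem 5.1, depends only on Gordan's theorem and Section 3.

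## 2 Preliminaries from Generalized Differentiation

Products of spaces carry the sum norm. A function $f$ is *strictly differentiable* at $\bar z$ if
$$f(z')-f(z)=\langle\nabla f(\bar z),z'-z\rangle+o(\|z'-z\|)\quad\text{as } z,z'\to\bar z.$$

**Gordan's theorem.** *If finitely many linear functionals $a_1,\dots,a_n$ on a real vector space are nowhere simultaneously negative, then $\sum_k t_ka_k=0$ for some $t_k\ge0$, not all zero.*

This follows by separating the range of $(a_1,\dots,a_n)$ from the open negative orthant of $\mathbb R^n$.

The rest of this section is needed only for nonsmooth data. Let $f$ be Lipschitzian around a point $z$ of a reflexive Banach space. The *Fréchet subdifferential* $\widehat\partial f(z)$ consists of all $z^*$ such that
$$f(z')\ge f(z)+\langle z^*,z'-z\rangle+o(\|z'-z\|)\quad\text{as }z'\to z.$$
The *limiting subdifferential* $\partial f(z)$ consists of the weak limits of sequences $z_k^*\in\widehat\partial f(z_k)$ with $z_k\to z$. The *convexified/Clarke subdifferential* is
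$$\bar\partial f(z):=\{z^*\mid\langle z^*,e\rangle\le f^\circ(z;e)\text{ for all }e\},\qquad f^\circ(z;e):=\limsup_{z'\to z,\ t\downarrow0}\frac{f(z'+te)-f(z')}{t}.$$
These definitions agree with those in [11] by [8, Theorems 2.34 and 3.57].

We use the following textbook facts for locally Lipschitzian functions; see [2, Section 2.3], [8, Theorems 2.33, 3.36, 3.46 and 3.57], and [4] for the last one.

**(F1)** We have $\partial f(z)\subset\bar\partial f(z)$ and $\bar\partial(-f)(z)=-\bar\partial f(z)$. At a local minimizer, $0\in\partial f(z)$.

**(F2)** *Sum and maximum rules.* For $c_k\ge0$ we have $\partial(\sum_k c_kf_k)(z)\subset\sum_k c_k\partial f_k(z)$. Every element of $\partial(\max_k f_k)(z)$ lies in $\sum_k t_k\partial f_k(z)$ for some $t_k\ge0$ that sum to $1$ and vanish whenever $f_k(z)$ is below the maximum. Both rules also hold for $\bar\partial$.

**(F3)** *Fuzzy sum rule.* If $z$ locally minimizes $f_1+f_2$ and $\varepsilon>0$, then there are $z_1,z_2$ within $\varepsilon$ of $z$ and $z_k^*\in\widehat\partial f_k(z_k)$ with $\|z_1^*+z_2^*\|\le\varepsilon$.

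**(F4)** *Ekeland's principle.* Let $f\ge0$ be continuous on a closed subset $B$ of a Banach space, let $y\in B$, and let $\varepsilon>0$. Then some $v\in B$ satisfies $\varepsilon\|v-y\|\le f(y)$ and minimizes $f+\varepsilon\|\cdot-v\|$ over $B$.

## 3 Partial Calmness and Standing Assumptions

Fix a local optimal solution $\bar z=(\bar x,\bar y)$ to (1.1), so that $\mu(\bar x)=\varphi(\bar z)$. Denote the active index sets by
$$I:=\{i\mid g_i(\bar z)=0\},\qquad J:=\{j\mid h_j(\bar x)=0\}.$$
Derivatives and subdifferentials written without an argument are taken at $\bar z$, or at $\bar x$ for functions of $x$. Our assumptions are as follows.

**(A1)** *Partial calmness.* There is $\kappa>0$ such that $F(x,y)-F(\bar z)+\kappa|u|\ge0$ for all $(x,y,u)$ near $(\bar x,\bar y,0)$ with $x\in\Omega$, $y\in G(x)$, and $\varphi(x,y)-\mu(x)+u=0$.

**(A2)** *Semicontinuity.* The function $\mu$ is l.s.c. at $\bar x$, and $S$ is *$\mu$-inner semicontinuous* at $\bar z$. The latter means that whenever $x_k\to\bar x$ and $\mu(x_k)\to\mu(\bar x)$, there are $y_k\in S(x_k)$ converging to $\bar y$ along a subsequence.

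**(A3)** *Lower-level regularity.* If $\sum_{i\in I}t_iv_i^*=0$ with $t_i\ge0$ and $(u_i^*,v_i^*)\in\partial g_i$, then all $t_i=0$.

**(A4)** *Upper-level regularity.* If $0\in\sum_{j\in J}t_j\partial h_j$ with $t_j\ge0$, then all $t_j=0$.

For strictly differentiable data, read $\partial g_i=\{\nabla g_i\}$ and $\partial h_j=\{\nabla h_j\}$ in (A3) and (A4).

In both of our settings $\varphi$ is continuous at $\bar z$. Hence (A2) holds under the usual inner semicontinuity condition, namely $\operatorname{dist}(\bar y;S(x))\to0$ as $x\to\bar x$.

If $y\in G(x)$, then $\mu(x)\le\varphi(x,y)$. Together with lower semicontinuity this gives
$$\mu(x)\to\mu(\bar x)\quad\text{as }(x,y)\to\bar z\text{ with }y\in G(x).\tag{3.1}$$
We may therefore take $u=\mu(x)-\varphi(x,y)\le0$ in (A1), which yields the penalization inequality of [16]:
$$F(x,y)-F(\bar z)+\kappa\big(\varphi(x,y)-\mu(x)\big)\ge0\quad\text{for }(x,y)\text{ near }\bar z\text{ with }x\in\Omega,\ y\in G(x).\tag{3.2}$$

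## 4 Exact Penalization and Subgradients of Marginal Functions

In this section $X$ and $Y$ are reflexive Banach spaces, and $\varphi,g_1,\dots,g_p$ are Lipschitzian around $\bar z$ with a common constant $\ell>0$. Put $\gamma:=\max_i g_i$ and $\gamma^+:=\max\{\gamma,0\}$.

**Lemma 4.1 (exact penalty for the lower level).** *Under* (A3) *there is $\rho>0$ such that*
$$\mu(x)\le P(x,y):=\varphi(x,y)+\rho\gamma^+(x,y)\quad\text{for all }(x,y)\text{ near }\bar z.\tag{4.1}$$

**Proof.** Otherwise, for all large $k\in\mathbb N$, there are points $z_k=(x_k,y_k)$ with
$$\|z_k-\bar z\|\le k^{-2},\qquad \varphi(z_k)+k\ell\gamma^+(z_k)<\mu(x_k).$$
Apply (F4) with $\varepsilon=1/k$ and starting point $y_k$ to $\gamma^+(x_k,\cdot)$ on a fixed small closed ball around $\bar y$. Since $\gamma^+(\bar z)=0$, the resulting point $v_k$ satisfies
$$\|v_k-y_k\|\le k\gamma^+(z_k)\le\ell/k.$$
Thus $v_k\to\bar y$ and $\varphi(x_k,v_k)<\mu(x_k)$. The last inequality forces $v_k\notin G(x_k)$, that is, $\gamma(x_k,v_k)>0$. It follows that $\gamma(\bar z)=0$ and that $\gamma^+=\gamma$ near $(x_k,v_k)$.

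By the minimality in (F4) and the Lipschitz continuity of $\gamma$ in $x$, the point $(x_k,v_k)$ locally minimizes
$$\gamma(x,y)+\big(\ell\|x-x_k\|+k^{-1}\|y-v_k\|\big).$$
The term in parentheses is $k^{-1}$-Lipschitzian in $y$. So (F3) gives $z_k'\to\bar z$ and $(a_k^*,b_k^*)\in\widehat\partial\gamma(z_k')$ with $\|b_k^*\|\le2/k$. Since $\|a_k^*\|\le\ell$, a subsequence of $\{a_k^*\}$ converges weakly to some $a^*$, and $(a^*,0)\in\partial\gamma(\bar z)$. The maximum rule now contradicts (A3). △

**Proposition 4.2 (Lipschitz continuity and subgradients of the marginal function).** *Under* (A2) *and* (A3), *the function $\mu$ is Lipschitzian around $\bar x$. For each $u^*\in\bar\partial\mu(\bar x)$ there are $\lambda_i\ge0$, $i\in I$, such that*
$$(u^*,0)\in\bar\partial\varphi+\sum_{i\in I}\lambda_i\bar\partial g_i.\tag{4.2}$$

**Proof.** By (4.1) we have $\mu(x)\le P(x,\bar y)\to\mu(\bar x)$ as $x\to\bar x$. Being also l.s.c., $\mu$ is continuous at $\bar x$. Thus (A2) applies to every sequence $x_k\to\bar x$, and so $\operatorname{dist}(\bar y;S(x))\to0$ as $x\to\bar x$.

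For $x$ near $\bar x$ choose $y(x)\in S(x)$ with $y(x)\to\bar y$ as $x\to\bar x$. Then $\mu(x)=P(x,y(x))$, and (4.1) gives
$$\mu(x+d)-\mu(x)\le P\big(x+d,\,y(x)+w\big)-P\big(x,y(x)\big)$$
for all $x$ near $\bar x$ and all small $d,w$. Taking $w=0$ shows that $\mu$ is Lipschitzian around $\bar x$. Replacing $(d,w)$ by $(td,tw)$, dividing by $t$, and passing to the upper limit, we get
$$\mu^\circ(\bar x;d)\le P^\circ\big(\bar z;(d,w)\big)\quad\text{for all }(d,w)\in X\times Y.$$
Hence $u^*\in\bar\partial\mu(\bar x)$ implies $(u^*,0)\in\bar\partial P(\bar z)$. Applying (F2) to $P=\varphi+\rho\max\{0,g_1,\dots,g_p\}$ yields (4.2). △

## 5 Necessary Optimality Conditions for Bilevel Programs

In both theorems the multipliers satisfy the sign and complementary slackness conditions
$$\lambda_i,\beta_i,\alpha_j\ge0,\qquad\lambda_ig_i(\bar z)=\beta_ig_i(\bar z)=\alpha_jh_j(\bar x)=0\quad\text{for all }i,j.\tag{5.1}$$
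In the proofs, the multipliers of inactive constraints are set to zero.

**Theorem 5.1 (necessary optimality conditions for smooth bilevel programs).** *Let $X$ and $Y$ be normed spaces, and let $\bar z$ be a local optimal solution to* (1.1). *Suppose that $F,\varphi,g_i$ are strictly differentiable at $\bar z$, that the $h_j$ are strictly differentiable at $\bar x$, and that* (A1)–(A4) *hold. Then, with $\kappa$ from* (A1), *there are multipliers satisfying* (5.1) *and*
$$\nabla_xF+\sum_{i=1}^p(\beta_i-\kappa\lambda_i)\nabla_xg_i+\sum_{j=1}^m\alpha_j\nabla h_j=0,\tag{5.2}$$
$$\nabla_yF+\kappa\nabla_y\varphi+\sum_{i=1}^p\beta_i\nabla_yg_i=0,\tag{5.3}$$
$$\nabla_y\varphi+\sum_{i=1}^p\lambda_i\nabla_yg_i=0.\tag{5.4}$$

**Proof.** We claim that no triple $(d,v,w)\in X\times Y\times Y$ satisfies
$$\begin{aligned}
&\text{(a)}\quad L:=\langle\nabla F+\kappa\nabla\varphi,(d,v)\rangle+\kappa\langle\nabla\varphi,(-d,w)\rangle<0,\\
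&\text{(b)}\quad \langle\nabla g_i,(d,v)\rangle<0\ \ (i\in I),\qquad\langle\nabla h_j,d\rangle<0\ \ (j\in J),\\
&\text{(c)}\quad \langle\nabla g_i,(-d,w)\rangle<0\ \ (i\in I).
\end{aligned}$$
Suppose that one does, and put $x_t:=\bar x+td$ and $z_t:=(x_t,\bar y+tv)$. By (b), we have $x_t\in\Omega$ and $\bar y+tv\in G(x_t)$ for small $t>0$. By (3.1) and (A2), along some sequence $t\downarrow0$ there are $y_t\in S(x_t)$ with $y_t\to\bar y$.

Now move from $(x_t,y_t)$ back to the parameter $\bar x$. For $f=\varphi$ and $f=g_i$, strict differentiability gives
$$f(\bar x,y_t+tw)=f(x_t,y_t)+t\langle\nabla f,(-d,w)\rangle+o(t).$$
Taking $f=g_i$, and using (c) for $i\in I$ and continuity for $i\notin I$, we get $y_t+tw\in G(\bar x)$ for small $t$. Taking $f=\varphi$ then gives
$$\varphi(\bar z)=\mu(\bar x)\le\varphi(\bar x,y_t+tw)=\mu(x_t)+t\langle\nabla\varphi,(-d,w)\rangle+o(t).$$
Substituting this into (3.2) at $z_t$, we obtain
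$$0\le F(z_t)-F(\bar z)+\kappa\big(\varphi(z_t)-\varphi(\bar z)\big)+\kappa\big(\varphi(\bar z)-\mu(x_t)\big)\le tL+o(t).$$
This contradicts (a) and proves the claim.

By Gordan's theorem, a nontrivial nonnegative combination of the functionals in (a)–(c) vanishes. Call its coefficients $\theta$ for (a), $\beta_i$ and $\alpha_j$ for (b), and $\kappa\lambda_i$ for (c). Its components in $d$, $v$, and $w$ give (5.2), (5.3), and (5.4), with every term containing $F$ or $\varphi$ multiplied by $\theta$.

If $\theta=0$, then the last two equations and (A3) give $\beta=\lambda=0$, and the first one and (A4) give $\alpha=0$. This contradicts nontriviality. So $\theta>0$, and we divide by $\theta$. △

**Theorem 5.2 (necessary optimality conditions for Lipschitzian bilevel programs).** *Let $X$ and $Y$ be reflexive Banach spaces, and let $\bar z$ be a local optimal solution to* (1.1). *Suppose that $F,\varphi,g_i$ are Lipschitzian around $\bar z$, that the $h_j$ are Lipschitzian around $\bar x$, and that* (A1)–(A4) *hold. Then, with $\nu:=1/\kappa>0$, there are $u^*\in X^*$ and multipliers satisfying* (5.1) *and*
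$$(u^*,0)\in\bar\partial\varphi+\sum_{i=1}^p\lambda_i\bar\partial g_i,\tag{5.5}$$
$$(u^*,0)\in\partial\varphi+\nu\,\partial F+\sum_{i=1}^p\beta_i\partial g_i+\sum_{j=1}^m\alpha_j\big(\partial h_j\times\{0\}\big).\tag{5.6}$$

**Proof.** By Proposition 4.2, the function
$$\Phi(x,y):=\nu\big(F(x,y)-F(\bar z)\big)+\varphi(x,y)-\mu(x)$$
is Lipschitzian around $\bar z$. The function $\max\{\Phi,g_1,\dots,g_p,h_1,\dots,h_m\}$ vanishes at $\bar z$ and is nonnegative nearby by (3.2). Hence (F1) and (F2) give $\theta,\beta_i,\alpha_j\ge0$, with sum $1$, such that
$$0\in\theta\,\partial\Phi+\sum_{i\in I}\beta_i\partial g_i+\sum_{j\in J}\alpha_j\big(\partial h_j\times\{0\}\big).$$
If $\theta=0$, then the $Y^*$-component and (A3) give $\beta=0$, after which (A4) gives $\alpha=0$. This is impossible, so we may rescale to $\theta=1$. By (F2) and (F1),
$$\partial\Phi\subset\nu\,\partial F+\partial\varphi-\big(\bar\partial\mu(\bar x)\times\{0\}\big).$$
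Thus (5.6) holds with some $u^*\in\bar\partial\mu(\bar x)$. Proposition 4.2 gives (5.5) for the same $u^*$. △

**Remark 5.3 (comparison with the original statements).** Conditions (5.1)–(5.4) are the conclusion of [11, Theorem 6.1]. Theorem 5.1 obtains them without reflexivity or completeness. Conditions (5.1), (5.5), and (5.6) are the conclusion of [11, Theorem 6.4].

In place of (A3), the latter theorem assumes that no nontrivial nonnegative combination of elements of $\bar\partial g_i$, $i\in I$, vanishes. If this is required of the $Y^*$-components, it implies (A3) by (F1), and Theorem 5.2 applies. The converse implication fails: $g_1(x,y)=-|y|$ satisfies (A3) at the origin of $\mathbb R^2$, although $0\in\bar\partial g_1$. If the condition is required only of the full subgradients, it is insufficient by Example 5.5.

We finish by showing that both corrections are needed. In each example $X=Y=\mathbb R$, $\bar z=(0,0)$, and $h_1\equiv-1$.

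**Example 5.4 (lower semicontinuity cannot be dropped).** Let
$$F(x,y):=x,\qquad\varphi(x,y):=(1-xy)^2,\qquad g_1\equiv-1.$$
Then $\mu(0)=1$ and $S(0)=\mathbb R$, while $\mu(x)=0$ and $S(x)=\{1/x\}$ for $x\ne0$.

If $(x,y,u)$ is near the origin and $\varphi(x,y)-\mu(x)+u=0$, then $x=0$, since otherwise $u$ would be near $-1$. So $\bar z$ is a local optimal solution and (A1) holds. The convergence $\mu(x_k)\to\mu(0)$ forces $x_k=0$ for large $k$, so $S$ is $\mu$-inner semicontinuous at $\bar z$. No constraint is active.

Thus all the printed assumptions of [11, Theorems 6.1 and 6.4] hold. However, (5.2) reads $1=0$, while (5.5) and (5.6) give $0=u^*=\nu$.

**Example 5.5 (the joint qualification condition cannot replace lower-level regularity).** Let
$$F\equiv0,\qquad\varphi(x,y):=y,\qquad g_1(x,y):=x-y^3.$$
Then $\mu(x)=x^{1/3}$ and $S(x)=\{x^{1/3}\}$. The point $\bar z$ is optimal, and (A1), (A2), and (A4) hold. The joint qualification condition also holds, because $\nabla g_1=(1,0)\ne0$. However, (5.5) requires $(u^*,0)=(0,1)+\lambda_1(1,0)$, which is impossible.
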